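\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem*{claim}{Published claim}
\newtheorem{remark}{Remark}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\gmin}{g_{min}}

\title{Outlier Support Recovery by RRT-GARD: A Counterexample and a Short Proof for a Corrected Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regression with Gaussian inlier noise and sparse outliers must often be carried out without knowing the noise variance or the number of outliers. The RRT-GARD algorithm of Kallummil and Kalyani does this by thresholding ratios of successive greedy residual norms. Its main guarantee asserts exact recovery of the outlier support with probability at least $1-\alpha-1/n$. This article shows that the guarantee is false as stated: on explicit designs satisfying all its hypotheses, the success probability tends to zero. We then change only the stopping threshold and give a short, self-contained proof of the asserted bound for all $n$ and $\alpha$. The matrix condition is unchanged, and one of the two conditions on the noise level is no longer needed. The proof uses one projection estimate, one union bound and elementary inequalities.
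\end{abstract}

\section{Introduction}
A few grossly corrupted observations can ruin a least squares fit. A natural remedy is to discard the observation with the largest residual, refit, and repeat. The difficult part is deciding when to stop if the noise level is unknown. This article examines the finite sample guarantee for the stopping rule of \cite{rrtgard}. We first fix the notation and the model.

\subsection{Notations used in this article}
We write $[n]=\{1,\dotsc,n\}$. The Euclidean norm is $\|\cdot\|$, the standard basis vectors are ${\bf e}_i$, and logarithms are natural. The $i$th entry of ${\bf x}$ is ${\bf x}(i)$. The vector ${\bf x}_{\cJ}$ is ${\bf x}$ with its entries outside $\cJ$ \emph{replaced by zero}. For $m\geq1$ and $t\in[0,1]$, put $F_m(t)=\P(B\leq t^2)$, where $B$ is a Beta random variable with parameters $m/2$ and $1/2$.

\subsection{Linear regression models with sparse outliers}
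The observations are
\begin{equation}
{\bf y}={\bf X}\boldsymbol{\beta}+{\bf g}+{\bf w},\qquad {\bf w}\sim\mathcal{N}({\bf 0},\sigma^2{\bf I}),\quad\sigma>0.
\end{equation}
Here ${\bf X}\in\mathbb{R}^{n\times p}$ has rank $p$, with $1\leq p<n$. The fixed outlier vector ${\bf g}$ has support $\cS_g$ of size $k_g\geq1$, and $\gmin=\min_{i\in\cS_g}|{\bf g}(i)|$. The task is to find $\cS_g$ without knowing $\sigma$ or $k_g$. The noise level is measured by $\epsilon^\sigma=\sigma\sqrt{n+2\sqrt{n\log n}}$.

\subsection{Prior art}
The deletion procedure above is the greedy algorithm for robust de-noising (GARD) of Papageorgiou \emph{et al.} \cite{gard}, who proved support recovery when a noise bound is known. Kallummil and Kalyani \cite{rrtgard} combined it with residual ratio thresholding (RRT), which they had introduced for orthogonal matching pursuit (OMP) \cite{icml} and later generalized \cite{grrt}.

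The main result of \cite{rrtgard} is its Theorem 3. The argument for it has three ingredients: the recovery theorem of \cite{gard}, an inequality taken from inside the proof of that theorem, and a bound on false discoveries \cite[Theorem 2]{rrtgard}. The last is obtained by conditioning on the selected support and then applying a Beta law valid for fixed projections. This step is invalid, because the selected support depends on ${\bf w}$ and conditioning on it changes the law of ${\bf w}$. The effect is familiar in post-selection inference \cite{selective}. We know of no earlier counterexample to the theorem and no alternative proof.

Several of our tools have precedents. The ratio statistic and its calibration by Beta quantiles come from \cite{icml,rrtgard}. Induction on correct selections is the usual way to analyse greedy algorithms \cite{gard,caiwang}. The inheritance of the matrix condition under projection parallels an argument for OMP in \cite{dw}. Adjusting for the number of candidate subspaces of each dimension is standard in model selection; see \cite{bgh}.

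\subsection{Contribution of this article}
Theorem 3 of \cite{rrtgard} cannot be proved as stated, since Theorem \ref{thm:counter} below refutes it. Theorem \ref{thm:main} proves its conclusion, with the same probability and under fewer hypotheses, after a correction of the threshold. The GARD iterations, their number and the ratio statistic are all retained. The proof uses no result of \cite{gard} or \cite{rrtgard}, and involves no matrix inversion, conditioning or expansion of Beta quantiles.

\subsection{Organization of this article}
Section II describes GARD and Section III treats its residual ratios. Section IV gives the original and corrected stopping rules. Section V states the two theorems. The longer proofs are in the appendices.

\section{Greedy Algorithm For Robust De-noising (GARD)}
For $\cS\subseteq[n]$, let $V_{\cS}$ be spanned by the columns of ${\bf X}$ and the vectors ${\bf e}_i$, $i\in\cS$. Let $\bPi_{\cS}$ be the orthogonal projection onto $V_{\cS}^{\perp}$. Thus $\bPi_{\cS}{\bf y}$ vanishes on $\cS$, and elsewhere it is the least squares residual computed with the rows in $\cS$ deleted.

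GARD starts from $\cS^0=\emptyset$ and has residuals ${\bf r}^k=\bPi_{\cS^k}{\bf y}$. Step $k$ picks an index $i_k$ maximizing $|{\bf r}^{k-1}(i)|$ and sets $\cS^k=\cS^{k-1}\cup\{i_k\}$. As prescribed in \cite{rrtgard}, we run
\[
k_{max}=n-p-1
\]
steps. Almost surely ${\bf y}$ lies in none of the finitely many proper subspaces $V_{\cS}$, so all these residuals are nonzero. Then ${\bf r}^{k-1}(i_k)\neq0$, which shows that ${\bf e}_{i_k}\notin V_{\cS^{k-1}}$. Hence
\begin{equation}\label{eq:mk}
\dim V_{\cS^k}^{\perp}=m_k:=n-p-k.
\end{equation}

\noindent{\bf Definition 1:-} $\delta=\delta_{k_g}$ is the smallest number such that
\begin{equation}\label{eq:delta}
\|{\bf x}_{\cJ}\|\leq\delta\|{\bf x}\|\quad\text{for all }{\bf x}\in span({\bf X}),\ |\cJ|\leq k_g.
\end{equation}
This is the constant of \cite[Eqn. (19)]{gard}.\footnote{It is a maximum over index sets. Definition 1 of \cite{rrtgard}, which quotes \cite{gard}, prints ``min'' in place of ``max''. The counterexample below satisfies the hypotheses under either reading.} Put
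\[
\Delta=\gmin-2\delta^2\|{\bf g}\|,\qquad \epsilon_{GARD}=\frac{\Delta}{2+\sqrt6}.
\]
The matrix condition of \cite{rrtgard} is $\delta<\sqrt{\gmin/(2\|{\bf g}\|)}$, that is, $\Delta>0$. It implies $\delta^2<1/(2\sqrt{k_g})$.

The constant $\delta$ also controls the dimensions. By (\ref{eq:delta}), the projection of each ${\bf e}_i$ onto $span({\bf X})$ has squared norm at most $\delta^2$. Summing over $i$ gives $p\leq n\delta^2$. The $k_g$ largest entries in magnitude of a nonzero ${\bf x}\in span({\bf X})$ carry at least the fraction $k_g/n$ of $\|{\bf x}\|^2$, so $k_g\leq n\delta^2$. Therefore
\begin{equation}\label{eq:dim}
\max(p,k_g)\leq n\delta^2,\qquad m_{k_g}\geq n(1-2\delta^2).
\end{equation}
In particular, $\Delta>0$ implies $k_g\leq k_{max}$.

\section{Properties of residual ratios}
The residual ratio at step $k$ is $RR(k)=\|{\bf r}^k\|/\|{\bf r}^{k-1}\|$. It should be small when the last outlier is removed, and not small at any later step.

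\subsection{Behaviour up to the last outlier}
\begin{lemma}\label{lem:gard}
If $2\|{\bf w}\|<\Delta$, then $\cS^{k_g}=\cS_g$ and
\[
RR(k_g)\leq\frac{\|{\bf w}\|}{\gmin\sqrt{1-\delta^2}}.
\]
\end{lemma}
\begin{proof}
The proof is in Appendix A.
\end{proof}

\subsection{Behaviour after the last outlier}
Let $N_k$ count the pairs $(\cS,l)$ with $\cS_g\subseteq\cS\subseteq[n]$, $|\cS|=k-1$ and $l\in[n]\setminus\cS$. Choosing $\cS$ first, or choosing $l$ first, gives respectively
\begin{equation}\label{eq:count}
N_k\leq\binom{n}{k-1}(n-k+1),\qquad \sum_kN_k\leq(n-1)2^{n-2}.
\end{equation}

\begin{lemma}\label{lem:union}
Fix numbers $a_k\geq0$. The probability that some $k\in[k_{max}]$ has both $\cS_g\subseteq\cS^{k-1}$ and $F_{m_k}(RR(k))\leq a_k$ is at most $\sum_{k=1}^{k_{max}}N_ka_k$.
\end{lemma}
\begin{proof}
Fix a pair counted by $N_k$ for which $\dim V_{\cS\cup\{l\}}=p+k$. Put $\rho=\|\bPi_{\cS\cup\{l\}}{\bf w}\|/\|\bPi_{\cS}{\bf w}\|$. Both projections are deterministic, so $\rho^2=A/(A+A')$ with independent $A\sim\chi^2_{m_k}$ and $A'\sim\chi^2_1$. Thus $F_{m_k}(\rho)$ is uniform on $[0,1]$. If $\cS_g\subseteq\cS^{k-1}$, then ${\bf X}\boldsymbol{\beta}+{\bf g}\in V_{\cS^{k-1}}$, so $RR(k)$ equals one of these ratios $\rho$. A union bound over all the fixed pairs proves the lemma.
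\end{proof}

The only estimate needed for the Beta distribution is
\begin{equation}\label{eq:beta}
F_m(t)\leq t^m,\qquad0\leq t\leq1.
\end{equation}
Indeed, $F_m(t)/t^m$ is a constant multiple of $\int_0^1s^{m-1}(1-t^2s^2)^{-1/2}ds$. It therefore increases with $t$, and it equals one at $t=1$.

\section{Residual ratio threshold based GARD}
RRT-GARD \cite{rrtgard} flags step $k$ if $F_{m_k}(RR(k))\leq q_k$, where
\begin{equation}
q_k=\frac{\alpha}{k_{max}(n-k+1)}.
\end{equation}
Equivalently, $RR(k)\leq\Gamma^\alpha_{RRT}(k):=F_{m_k}^{-1}(q_k)$. The output $\cS_{RRT}$ is the support $\cS^k$ at the \emph{last} flagged step. If no step is flagged, $\alpha$ is raised until one is.

The corrected rule in TABLE \ref{tab:rule} replaces $q_k$ by
\begin{equation}\label{eq:newlevel}
\widetilde q_k=\frac{q_k}{\binom{n}{k-1}}+\frac23e^{-n}.
\end{equation}
The binomial coefficient accounts for the supports that GARD might have reached before step $k$. The second term is small enough to be summed over all supports, yet large enough to detect the last outlier. Like the original rule, the corrected rule always returns a nonempty set; its default is the first step.

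\begin{table}[t]\centering
\begin{tabular}{|p{0.92\columnwidth}|}\hline
{\bf Input:-} ${\bf y}$, ${\bf X}$ and $\alpha\in[0,1]$.\\
{\bf Step 1:-} Perform $k_{max}=n-p-1$ steps of GARD.\\
{\bf Step 2:-} Flag each $k$ with $F_{m_k}(RR(k))\leq\widetilde q_k$.\\
{\bf Step 3:-} Let $\widetilde k$ be the last flagged step, or $1$ if there is none.\\
{\bf Output:-} $\widetilde{\cS}=\cS^{\widetilde k}$, and the least squares fit on the other rows.\\ \hline
\end{tabular}
\caption{RRT-GARD with the corrected threshold}\label{tab:rule}
\end{table}

\section{Theoretical analysis of RRT-GARD}
The statement under examination is the following.
\begin{claim}[{\cite[Theorem 3]{rrtgard}}]
Suppose $\Delta>0$ and $\epsilon^\sigma<\min(\epsilon_{GARD},\epsilon_{RRT})$, where
\[
\epsilon_{RRT}=\frac{\gmin-\delta^2\|{\bf g}\|}{1/\Gamma^\alpha_{RRT}(k_g)+1+\sqrt{3/2}}.
\]
Then $\P(\cS_{RRT}=\cS_g)\geq1-\alpha-1/n$.
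\end{claim}

\subsection{Exact support recovery with the corrected threshold}
\begin{theorem}\label{thm:main}
Suppose $\Delta>0$ and $\epsilon^\sigma\leq\epsilon_{GARD}$. For every $\alpha\in[0,1]$, the output of TABLE \ref{tab:rule} satisfies
\[
\P(\widetilde{\cS}=\cS_g)\geq1-\alpha-1/n.
\]
\end{theorem}
\begin{proof}
The proof is in Appendix B.
\end{proof}

Theorem \ref{thm:main} covers every instance covered by the published claim, and it has no condition involving $\epsilon_{RRT}$. At $\alpha=0$, both its hypotheses and its probability bound are those stated in \cite[Corollary 1]{rrtgard} for GARD with known variance.

\begin{remark}
A positive $\alpha$ raises the threshold and so allows less pronounced drops in the residual to be flagged. If $\Delta>0$, then (\ref{eq:dim}) gives $p<n/2$ and $k_g<n^{2/3}$. If also $\log\alpha=o(n)$, then $\log\widetilde q_{k_g}=o(n)$. By (\ref{eq:beta}), the corrected threshold on $RR(k_g)$ is at least $\widetilde q_{k_g}^{\,1/m_{k_g}}$. It therefore tends to one, as the original threshold does.
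\end{remark}

\subsection{Failure of the original threshold}
Let $L\geq600$ be an integer, $n=L^5$ and $p=L-1$. Let the columns of ${\bf Z}\in\mathbb{R}^{L\times(L-1)}$ be an orthonormal basis of the vectors in $\mathbb{R}^L$ whose entries sum to zero. Take
\begin{equation}\label{eq:design}
{\bf X}=\begin{bmatrix}{\bf Z}\\{\bf Z}\\{\bf 0}_{(n-2L)\times p}\end{bmatrix},\qquad{\bf g}=\gamma{\bf e}_n,\quad\gamma>0.
\end{equation}

\begin{theorem}\label{thm:counter}
Let $n^2e^{-L/8}<\alpha\leq1$. The model (\ref{eq:design}) has the following properties.\\
a). It satisfies the hypotheses of the published claim for all sufficiently small $\sigma$.\\
b). For every $\sigma>0$, the original rule flags some step $k\geq2$ with probability at least $1-3/L$. Hence
\[
\P(\cS_{RRT}=\cS_g)\leq3/L.
\]
\end{theorem}
\begin{proof}
The proof is in Appendix C.
\end{proof}

For $L=600$ and the recommended value $\alpha=0.1$, the success probability is at most $0.005$, against the asserted $0.9-1/n$. Since $n^2e^{-L/8}$ decays faster than every power of $n$, dividing $q_k$ by a fixed power of $n$ would not repair the claim. Also, $\cS^1=\cS_g$ with probability tending to one as $\sigma\to0$, by Lemma \ref{lem:gard}. So the example refutes Theorem 2 and part 1 of Theorem 6 of \cite{rrtgard} as well.

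The mechanism is as follows. In (\ref{eq:design}), one noise component is spread evenly over at least $L$ rows. GARD looks at single entries, so it removes this component only when all other entries have become comparably small. One deletion then removes the energy of about $L$ entries, and the rule mistakes this for an outlier.

\begin{remark}
One half of the published claim does hold for the original rule: under its hypotheses, $\P(\cS_g\subseteq\cS_{RRT})\geq1-1/n$. To see this, use the bound $\P(\|{\bf w}\|\leq\epsilon^\sigma)\geq1-1/n$ from \cite{cxz}. Since $\epsilon_{RRT}\leq\Gamma^\alpha_{RRT}(k_g)\gmin\sqrt{1-\delta^2}$, Lemma \ref{lem:gard} shows that on this event $\cS^{k_g}=\cS_g$ and step $k_g$ is flagged.
\end{remark}

\section{Conclusions and future directions}
The exact recovery guarantee for RRT-GARD fails because its threshold does not account for the data dependent choice of support. With the levels (\ref{eq:newlevel}), the guarantee holds under fewer assumptions and has a short proof. The counterexample uses a special design and a very large $n$, and does not contradict the simulations in \cite{rrtgard}. We leave open whether the original threshold is valid for Gaussian random designs or for much smaller $k_{max}$. We have not compared the two rules numerically.

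\section*{Appendix A: Proof of Lemma \ref{lem:gard}}
Suppose the current support $\cS$ is a proper subset of $\cS_g$, and put $\cT=\cS_g\setminus\cS$. The space $V_{\cS}$ is the orthogonal sum of $span\{{\bf e}_i:i\in\cS\}$ and $U=\{{\bf x}-{\bf x}_{\cS}:{\bf x}\in span({\bf X})\}$. The space $U$ inherits (\ref{eq:delta}): for ${\bf v}={\bf x}-{\bf x}_{\cS}\in U$ and $|\cJ|\leq|\cT|$,
\begin{equation}\label{eq:inherit}
\begin{aligned}
\|{\bf v}_{\cJ}\|^2&=\|{\bf x}_{\cS\cup\cJ}\|^2-\|{\bf x}_{\cS}\|^2\\
&\leq\delta^2\|{\bf x}\|^2-\delta^2\|{\bf x}_{\cS}\|^2=\delta^2\|{\bf v}\|^2.
\end{aligned}
\end{equation}
Now let ${\bf v}$ be the projection of ${\bf g}_{\cT}$ onto $U$. Taking $\cJ=\cT$ gives $\|{\bf v}\|^2={\bf v}^T{\bf g}_{\cT}\leq\delta\|{\bf v}\|\|{\bf g}_{\cT}\|$. Taking $\cJ$ to be a singleton as well, we get
\begin{equation}\label{eq:v}
\|{\bf v}\|\leq\delta\|{\bf g}_{\cT}\|,\qquad\|{\bf v}\|_\infty\leq\delta^2\|{\bf g}_{\cT}\|.
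\end{equation}
The current residual is ${\bf r}={\bf g}_{\cT}-{\bf v}+\bPi_{\cS}{\bf w}$. Hence
\[
\|{\bf r}-{\bf g}_{\cT}\|_\infty\leq\delta^2\|{\bf g}\|+\|{\bf w}\|<\gmin/2,
\]
and GARD selects an index in $\cT$. By induction, $\cS^{k_g}=\cS_g$.

At step $k_g$, the set $\cT$ is a singleton. So $V_{\cS_g}$ is the orthogonal sum of $V_{\cS}$ and the line through ${\bf h}=\bPi_{\cS}{\bf g}={\bf g}_{\cT}-{\bf v}$. Thus ${\bf r}^{k_g}$ is the component of ${\bf r}$ orthogonal to ${\bf h}$, and $RR(k_g)$ is the sine of the angle between ${\bf r}$ and ${\bf h}$. Consequently
\[
RR(k_g)=\frac{\min_{t\in\mathbb{R}}\|{\bf h}-t{\bf r}\|}{\|{\bf h}\|}\leq\frac{\|{\bf h}-{\bf r}\|}{\|{\bf h}\|}\leq\frac{\|{\bf w}\|}{\|{\bf h}\|}.
\]
Finally, $\|{\bf h}\|^2=\|{\bf g}_{\cT}\|^2-\|{\bf v}\|^2\geq(1-\delta^2)\gmin^2$ by (\ref{eq:v}). \hfill$\square$

\section*{Appendix B: Proof of Theorem \ref{thm:main}}
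We exclude two events of total probability at most $\alpha+1/n$, and show that the algorithm succeeds outside them.

{\bf Step 1:- Large noise.} Apply Markov's inequality to $\exp(\|{\bf w}\|^2/(3\sigma^2))$, whose mean is $3^{n/2}$. This gives
\begin{align*}
\P\left(\|{\bf w}\|>\tfrac43\epsilon^\sigma\right)&\leq3^{n/2}e^{-\frac{16}{27}(n+2\sqrt{n\log n})}\\
&\leq e^{-0.04n-1.18\sqrt{n\log n}}\leq n^{-2}.
\end{align*}
The last inequality uses $n\geq e\log n$ and $0.04e+1.18\sqrt e>2$.

{\bf Step 2:- A late flag.} By Lemma \ref{lem:union} and (\ref{eq:count}), the probability of flagging a step $k$ with $\cS_g\subseteq\cS^{k-1}$ is at most
\[
\sum_{k=1}^{k_{max}}N_k\widetilde q_k\leq\alpha+\frac{n-1}{6}\left(\frac2e\right)^n\leq\alpha+\frac{n-1}{n^2}.
\]
Here we used $\max_{t>0}t^2(2/e)^t=4e^{-2}(1-\log2)^{-2}<6$.

{\bf Step 3:- Success outside these events.} We now have $\|{\bf w}\|\leq\frac43\epsilon_{GARD}<0.3\Delta$. Lemma \ref{lem:gard} gives $\cS^{k_g}=\cS_g$, so no step after $k_g$ is flagged. If $k_g=1$, then $\widetilde k=1$ and we are done.

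Let $k_g\geq2$. It remains to show that step $k_g$ is flagged. Write $x=2\delta^2<1/\sqrt2$ and $m=m_{k_g}$. By (\ref{eq:dim}), $n\geq4/x>4\sqrt2$ and $m\geq n(1-x)>1$. So $m\geq2$.

Put $u=x/(1-x)\in[0,5/2)$. Since $\|{\bf g}\|\geq\sqrt2\gmin$, Lemma \ref{lem:gard} gives
\begin{align*}
\frac{RR(k_g)}{0.3}&\leq\frac{1-\sqrt2x}{\sqrt{1-x/2}}=\frac{1-(\sqrt2-1)u}{\sqrt{(1+u)(1+u/2)}}\\
&\leq\frac{1-2u/5}{1+2u/3}\leq e^{-u}.
\end{align*}
For the last inequality, the logarithm of the fraction vanishes at $u=0$ and has derivative $-4/[(\frac32+u)(\frac52-u)]\leq-1$.

Now $m(1+u)=m/(1-x)\geq n$ and $(0.3e)^2<2/3$. By (\ref{eq:beta}),
\[
F_m(RR(k_g))\leq(0.3e)^me^{-m(1+u)}\leq\tfrac23e^{-n}\leq\widetilde q_{k_g}.
\]
Thus $\widetilde k=k_g$ and $\widetilde{\cS}=\cS_g$. \hfill$\square$

\section*{Appendix C: Proof of Theorem \ref{thm:counter}}
As $k_g=1$, the number $\delta^2$ is the largest diagonal entry of the projection onto $span({\bf X})$. So $\delta^2=(1-1/L)/2$ and $\Delta=\gamma/L>0$. Both $\epsilon_{GARD}$ and $\epsilon_{RRT}$ are positive and independent of $\sigma$. This proves a).

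For b), we may take $\boldsymbol{\beta}={\bf 0}$ and, after rescaling $\gamma$, $\sigma=1$.

{\bf Step 1:- The residuals.} For $j\in[L]$, call rows $j$ and $L+j$ the $j$th \emph{pair}. Call the other rows \emph{zero rows}. An undeleted zero row $i$ has residual ${\bf y}(i)$, and deleting it changes no other residual.

Suppose no pair has been emptied by deletions. Let $c_j\in\{1,2\}$ be the number of remaining rows of pair $j$, and let $\bar y_j$ be the mean of their observations. Put
\[
s=\sum_{j=1}^L\bar y_j,\qquad R=\sum_{j=1}^L\frac1{c_j}\geq\frac L2.
\]
The fitted values $\theta_j$ minimize $\sum_jc_j(\bar y_j-\theta_j)^2$ subject to $\sum_j\theta_j=0$. The minimum is $s^2/R$, attained at $\theta_j=\bar y_j-s/(c_jR)$. Put $d_j=|{\bf y}(j)-{\bf y}(L+j)|/2$. The residuals in pair $j$ are then
\begin{equation}\label{eq:pair}
\frac{s}{2R}\pm d_j\quad\text{if }c_j=2,\qquad\frac sR\quad\text{if }c_j=1.
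\end{equation}

By (\ref{eq:pair}), if GARD deletes a row from an intact pair, it chooses the intact pair with the largest $d_j$. It deletes the larger observation if $s>0$ and the smaller if $s<0$. In all cases, including $s=0$, the value $|s|$ is replaced by $\bigl||s|-d_j\bigr|$.

Let $s_0$ be the initial value of $s$. Define $s_*$ by starting from $|s_0|$ and applying all the maps $t\mapsto|t-d_j|$ in decreasing order of $d_j$. If GARD reaches a state in which every $c_j=1$, then $|s|=s_*$ and $R=L$ in that state.

{\bf Step 2:- A likely event.} Let $\mathcal{E}$ be the event that
\begin{itemize}
\item[(i)] $d_j>L^{-3}$ for all $j$;
\item[(ii)] $s_*>L^{-2}$;
\item[(iii)] at least $L$ zero rows have $|{\bf y}(i)|\leq L^{-3}$.
\end{itemize}
The variables $s_0,d_1,\dotsc,d_L$ are independent, and each $d_j$ has density at most $2/\sqrt\pi<1.13$. So (i) fails with probability at most $1.13/L^2$.

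Define $u_j$ in the same way as $s_*$, but omitting the map for $d_j$. Then $u_j$ is independent of $d_j$. Moreover, $s_*=|u_j-d_j|$ for the index $j$ with the smallest $d_j$. So (ii) fails with probability at most
\[
\sum_{j=1}^L\P(|u_j-d_j|\leq L^{-2})\leq2.26/L.
\]

The number of indices $2L<i<n$ with $|{\bf y}(i)|\leq L^{-3}$ is binomial. Its mean satisfies $\mu\geq0.79L^{-3}(L^5-2L-1)\geq L^2/2$. By Chebyshev's inequality, (iii) fails with probability at most $4/\mu\leq8/L^2$. Adding the three bounds gives $\P(\mathcal{E})\geq1-3/L$.

{\bf Step 3:- A false flag on $\mathcal{E}$.} Call a step $k\leq k_{max}$ \emph{early} if no pair is empty before it is performed. At an early step, $\|{\bf r}^{k-1}\|_\infty>L^{-3}$. This follows from (\ref{eq:pair}) and (i) if some pair is intact, and from (ii) otherwise. Hence no early step deletes any of the rows in (iii). Their basis vectors lie in $V_{\cS^k}^{\perp}$, so (\ref{eq:mk}) gives $m_k\geq L$ at every early step.

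Since $m_{k_{max}}=1$, step $k_{max}$ is not early. The last early step $k$ therefore empties a pair. In particular $k\geq2$, and $m:=m_k\geq L$.

Let $s$ and $R$ denote their values just before this step. The selected row is the only remaining row of its pair, so $\|{\bf r}^{k-1}\|_\infty=|s|/R$. Exactly $n-k+1=m+L$ rows remain before the step. Hence
\[
\|{\bf r}^{k-1}\|^2\leq(m+L)s^2/R^2.
\]
Once the pair is empty, its fitted value is free, and the constraint $\sum_j\theta_j=0$ no longer restricts the other fitted values. The squared residual norm thus falls by exactly $s^2/R$. It follows that
\[
1-RR(k)^2\geq\frac{R}{m+L}\geq\frac{L}{4m}.
\]
By (\ref{eq:beta}),
\[
F_m(RR(k))\leq\left(1-\frac{L}{4m}\right)^{m/2}\leq e^{-L/8}<\frac{\alpha}{n^2}\leq q_k.
\]
The original rule flags step $k\geq2$, so $|\cS_{RRT}|\geq2>|\cS_g|$ on $\mathcal{E}$. \hfill$\square$

\end{document}
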